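# Multi-stage stochastic capacity planning with an optimality gap proportional to the substitution rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ahmed (2009) showed that multi-stage stochastic capacity planning with integer acquisitions can be solved to within the sum of the first-stage prices of all $I$ resources. We sharpen this guarantee by using substitution between resources. Suppose we are given a nonnegative matrix of rank $r$ that certifies when one capacity vector can replace another; the identity matrix always qualifies. We give a randomized algorithm whose optimality gap never exceeds the bound of Huang and Ahmed and is at most ten times the sum of the $r$ largest first-stage prices. The latter bound does not depend on the number of resources, the horizon, the scenario tree or later prices. The algorithm takes expected polynomial time in the real-number model. As a bound on the integrality gap, the result is tight up to a constant factor for every $r$, and for $r=I$ it is NP-hard to improve the earlier guarantee by a constant factor. The same method gives bounds sublinear in $I$ for two models without a low-rank assumption: a single product with a fixed merit order and comparable unit sizes, and flexible tools with a fixed number of operations, fixed rates and tool-independent processing costs. It also tightens the lower bound of Huang and Ahmed on the value of multi-stage stochastic programming.

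**Key words:** multi-stage stochastic programming, capacity planning, randomized rounding, integrality gap, analysis of algorithms.

## 1 Introduction

A capacity planner buys indivisible and durable equipment while demands and prices are still uncertain. The catalogue is often much larger than the list of needs it serves. A data center may choose among hundreds of server configurations, each supplying some amount of processing, memory and storage. A factory may buy the same function from several vendors and in several sizes. A planning method should not waste a machine for every entry in the catalogue.

Capacity expansion has a long literature (cf. Luss (1982)). Ahmed and Sahinidis (2003) proposed an LP-based heuristic for a multi-stage model with fixed charges and analyzed it probabilistically. For integer acquisitions, Huang and Ahmed (2009, Theorem 6) proved the worst-case guarantee

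$$\mathrm{GAP}\le \sum_{i=1}^I a_{i1}, \tag{1}$$

where $a_{i1}$ is the first-stage price of resource $i$. Related analyses cover networks with several sources of capacity (Taghavi and Huang (2015)), partially adaptive plans (Zou et al. (2018), Basciftci et al. (2019)) and risk-averse objectives (Yu and Shen (2024)). To our knowledge, none of this work removes the sum over resources in (1). General results on multi-stage integer programs are of a different kind. They give multiplicative guarantees for covering problems (Byrka and Srinivasan (2018)), or proximity bounds that grow with the number of stages and the matrix entries (Klein and Reuter (2021)).

In this paper we replace the number of resources in (1) by the rank $r$ of a *substitution matrix*, defined in Section 2 and supplied with the instance. Let $\alpha_1\ge\dots\ge\alpha_I$ be the first-stage prices in sorted order. Theorem 1 gives

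$$\mathrm{GAP}\le\min\Big\{\sum_{i=1}^I\alpha_i,\quad 9r\alpha_1,\quad 10\sum_{i=1}^r\alpha_i\Big\}.$$

Since the identity is always a substitution matrix, this contains (1). It is an improvement when $r$ is small relative to $I$, for example when prices are equal and $I>9r$. Later prices may be arbitrary nonnegative numbers. A new algorithm is needed, because that of Huang and Ahmed can lose almost $(I-1)\alpha_1$ even when $r=1$. Theorem 2 treats substitution matrices that may have full rank.

For a single period, a bound of order $r$ follows by rounding up a basic solution. Repeating that argument in every period makes the loss grow with the horizon. We instead buy one random buffer of spare capacity at the root. We then round so that the buffer is nonnegative at every node with certainty, while each purchase is unbiased. The expected loss is then essentially the price of the initial buffer.

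The rounding builds on online discrepancy theory. Liu et al. (2022) used walks that preserve a fixed distribution, and Smirnov and Vershynin (2026) confined such walks to convex bodies by discarding steps. Aden-Ali (2026) introduced the coupling of three walks whose steps add up to a sign. Altschuler and Tikhomirov (2026) combined that coupling with compactly supported walks, with a failure bound that grows with the horizon. Some dependence on the horizon is unavoidable for two-sided balancing with signs (Kulkarni et al. (2024)). Our addition is a one-sided version that never fails: we modify the walk at the boundary of its support and allow a total step of $+3$. We also use the digit-by-digit rounding of Lovász et al. (1986) and a one-sided form of the $K$-norm distribution of Hardt and Talwar (2010).

## 2 Model development

### 2.1 The multi-stage model

We use the model of Huang and Ahmed (2009). A scenario tree $\mathcal T$ has $T$ stages and root $1$. Node $n$ has probability $p_n>0$, with $p_1=1$, and $\mathcal P(n)$ is the path from the root to $n$. A plan $x$ buys $x_n\in\mathbb Z_+^I$ at node $n$, at prices $a_n\ge0$. Capital letters denote installed capacity, so $X_n=\sum_{m\in\mathcal P(n)}x_m$. The cost of operating capacity $X$ at node $n$ is

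$$Q_n(X)=\min\{b_n^\top y:\ A_ny\le X,\ B_ny\ge d_n,\ y\ge0\},$$

which is $+\infty$ if the constraints are infeasible. All data are rational and may depend on the node. The problem is

$$v^{MS}=\min\Big\{f(x):=\sum_{n\in\mathcal T}p_n\big(a_n^\top x_n+Q_n(X_n)\big):\ x_n\in\mathbb Z_+^I\ \ \forall n\in\mathcal T\Big\}. \tag{2}$$

We assume that the LP relaxation has an optimal solution, and denote its value by $v^{MS}_{LP}$. The optimality gap of an integer plan $x^H$ is $\mathrm{GAP}=f(x^H)-v^{MS}$. Our upper bounds all hold for the larger quantity $f(x^H)-v^{MS}_{LP}$, so they also bound the integrality gap.

Running times refer to the real-number model. An arithmetic operation, an exponential or logarithm, a uniform random number, and the solution of a linear program of polynomial size each count as one step.

### 2.2 Substitution between resources

A nonnegative $D\times I$ matrix $W$, with columns $w_i$, is a *substitution matrix* if

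$$WX'\ge WX\quad\Longrightarrow\quad Q_n(X')\le Q_n(X)\qquad\forall\, n\in\mathcal T,\ X,X'\in\mathbb R_+^I. \tag{3}$$

The identity satisfies (3) in every instance.

The basic example of low rank is the following. A unit of resource $i$ supplies a bundle $w_i\in\mathbb R^r_+$ of $r$ kinds of capacity, and operations are limited by $\tilde A_ny\le WX_n$. This is an instance of (2): introduce variables $0\le y'\le X_n$ and include $Wy'-\tilde A_ny\ge0$ among the rows of $B_n$. Property (3) then holds however $\tilde A_n$ and the other data vary over the tree. Section 5.2 gives examples of other kinds.

### 2.3 Rounding a single resource

We need a scaled form of (1). The proof uses a standard random shift (cf. Bertsimas et al. (1999)).

**LEMMA 1** *Let $x\ge0$ be a fractional plan, $i$ a resource and $\eta>0$. One can compute purchases $x'_{in}\in\eta\mathbb Z_+$ in polynomial time such that $X'_{in}\ge X_{in}$ for all $n$ and*

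$$\sum_np_na_{in}x'_{in}\le\sum_np_na_{in}x_{in}+\eta a_{i1}.$$

**PROOF.** Let $U$ be uniform on $[0,1)$ and put $X'_{in}=\eta(\lfloor X_{in}/\eta+U\rfloor+1)$. These values dominate $X_{in}$, are nondecreasing along paths, and have mean $X_{in}+\eta$. Thus the mean purchase increases by $\eta$ at the root and is unchanged elsewhere. At most $|\mathcal T|+1$ different plans arise as $U$ varies, and we take the cheapest. □

## 3 A one-sided stationary walk

Let $V$ be a finite-dimensional real vector space, and let $u_i\in V$ be finitely many vectors. Let $\varphi$ be a probability density on $V$ and put $\Omega=\{\varphi>0\}$. We call $\varphi$ *admissible* if it is log-concave and

$$\frac23\le\frac{\varphi(\xi+u_i)}{\varphi(\xi)}\le\frac32\qquad\forall\,\xi\in\Omega,\ \forall\, i. \tag{4}$$

In particular $\Omega+u_i\subseteq\Omega$, although $\xi-u_i$ may lie outside $\Omega$.

Fix an admissible $\varphi$ and one vector $u=u_i$. Call $\xi\in\Omega$ *lowest* if $\xi-u\notin\Omega$. Define

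$$\Phi(\xi)=\begin{cases}\varphi(\xi)/3&\text{if $\xi$ is lowest},\\ \max\{\varphi(\xi),\varphi(\xi+u)\}/6&\text{if $\xi\in\Omega$ is not lowest},\\ 0&\text{if }\xi\notin\Omega.\end{cases}$$

For $\xi\in\Omega$ put

$$q^+(\xi)=\frac{\Phi(\xi)}{\varphi(\xi)},\qquad q^-(\xi)=\frac{\Phi(\xi-u)}{\varphi(\xi)}.$$

A *step in direction $u$* moves a walker from $\xi$ to $\xi+\sigma u$. Here $\sigma=\pm1$ with probability $q^\pm(\xi)$, and $\sigma=0$ otherwise.

**LEMMA 2** *For every $\xi\in\Omega$,*

$$q^+(\xi)\ge\tfrac16,\qquad \tfrac13\le q^+(\xi)+q^-(\xi)\le\tfrac23. \tag{5}$$

*A step never leaves $\Omega$. If $\xi$ has density $\varphi$, then so does $\xi+\sigma u$, and $\mathbb E\sigma=0$.*

**PROOF.** We check (5) in three cases.

- If $\xi$ is lowest, then $q^+=1/3$ and $q^-=0$.
- Suppose $\xi-u$ is lowest. By (4), $q^+\in[1/6,1/4]$ and $q^-=\varphi(\xi-u)/(3\varphi(\xi))\in[2/9,1/2]$, so the sum exceeds $1/3$. If $\varphi(\xi-u)\le\varphi(\xi)$, the sum is at most $1/4+1/3$. Otherwise log-concavity gives $\varphi(\xi+u)\le\varphi(\xi)$. Then $q^+=1/6$ and the sum is at most $2/3$.
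- If neither point is lowest, then (4) gives $q^+,q^-\in[1/6,1/4]$.

The walker stays in $\Omega$ because $\Omega+u\subseteq\Omega$ and $q^-=0$ at lowest points.

Now let $\xi$ have density $\varphi$. After the step, the density at $\zeta\in\Omega$ is

$$\big[\varphi(\zeta)-\Phi(\zeta)-\Phi(\zeta-u)\big]+\Phi(\zeta-u)+\Phi(\zeta)=\varphi(\zeta).$$

The three terms account for staying, arriving from $\zeta-u$, and arriving from $\zeta+u$. Finally, $0\le\Phi\le\varphi$ is integrable, so $\mathbb E\sigma=\int\Phi(\xi)\,d\xi-\int\Phi(\xi-u)\,d\xi=0$. □

A step with $\sigma=0$ is of no use for rounding. The next lemma adapts the three-walk coupling of Aden-Ali (2026) to the range (5).

**LEMMA 3** *Steps in direction $u$ from any three points of $\Omega$ can be coupled so that $\sigma_1+\sigma_2+\sigma_3\in\{-1,1,3\}$.*

**PROOF.** Let $q_c^\pm$ be the probabilities of walker $c\in\{1,2,3\}$, and put

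$$q_c=q_c^++q_c^-,\qquad t=\frac{q_1+q_2+q_3-1}{2},\qquad t_c=\min\{q_c^+,t\}.$$

By (5), $0\le t\le1/2$. Also $t\le q_c$, since the other two walkers contribute at most $4/3\le1+q_c$ to the sum. It follows that $t/3\le t_c\le t$ and $t-t_c\le q_c^-$. We use the following disjoint events.

- With probability $t$, all three walkers move. One is chosen uniformly and takes $+1$. Each other walker $c$ takes $+1$ with probability $(3t_c-t)/(2t)$ and $-1$ otherwise.
- With probability $q_c^+-t_c$, only walker $c$ moves, and it takes $+1$.
- With probability $q_c^--(t-t_c)$, only walker $c$ moves, and it takes $-1$.

The probabilities are nonnegative and add up to $t+\sum_c(q_c-t)=1$. The first event contributes $t/3+(3t_c-t)/3=t_c$ to $\mathbb P(\sigma_c=1)$, and $t-t_c$ to $\mathbb P(\sigma_c=-1)$. Hence the marginals are correct. An odd number of walkers move, and they never all take $-1$. □

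## 4 An approximation algorithm

The algorithm rounds a set $F$ of resources jointly and the others one at a time. A *buffer for $F$* consists of:

- vectors $u_i\in V$ for $i\in F$, and a density $\varphi$ that is admissible for them;
- an affine map $h:V\to\mathbb R^D$ with $h\ge0$ on $\Omega$ and $h(\xi+u_i)=h(\xi)+w_i$ for all $\xi\in V$ and $i\in F$.

Section 5 specifies the buffer, the number of levels $L$, and the rule used in Step 5.

**Algorithm 1**

1. Compute an optimal solution $x$ of the LP relaxation of (2).
2. Apply Lemma 1 with $\eta=1$ for $i\notin F$ and with $\eta=2^{-L}$ for $i\in F$. Call the result $x'$, and set $z=x'$.
3. Draw independent points $\xi^1,\dots,\xi^L$ from $\varphi$. For each level $l$, place three walkers at $\xi^l$. Put $S_0=3\sum_{l=1}^L2^{-l}h(\xi^l)$.
4. Visit the nodes, parents first. The root starts with the positions from Step 3, and every other node starts with a copy of its parent's final positions. At node $n$, for each $i\in F$ in turn and for $l=L,L-1,\dots,1$, do the following. If $2^lz_{in}$ is odd, move the three walkers of level $l$ in direction $u_i$ by Lemma 3, using fresh randomness, and add $2^{-l}(\sigma_1+\sigma_2+\sigma_3)$ to $z_{in}$.
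5. Choose $s\in\mathbb Z_+^I$, supported on $F$, with $Ws\ge S_0$. Return the plan $x^H$ obtained from $z$ by adding $s$ to the root purchase, together with optimal allocations.

## 5 Analysis of the approximation algorithm

Let

$$\Delta=\sum_{n\in\mathcal T}p_n\sum_{i\in F}a_{in}(x^H_{in}-x_{in})$$

be the additional acquisition cost on $F$. Expectations below are over the randomness of the algorithm.

**LEMMA 4** *For any starting points in $\Omega$, Algorithm 1 returns a feasible integer plan with $\Delta\ge0$ and*

$$f(x^H)\le v^{MS}_{LP}+\sum_{i\notin F}a_{i1}+\Delta. \tag{6}$$

*If the starting points are drawn as in Step 3, then*

$$\mathbb E\Delta\le2^{-L}\sum_{i\in F}a_{i1}+\mathbb E[a_1^\top s]. \tag{7}$$

**PROOF.** *Integrality.* Before level $l$ is treated, $2^lz_{in}$ is a nonnegative integer. If it is odd, we add $-1$, $1$ or $3$ to it. In either case it ends as a nonnegative even integer. After level $1$ we therefore have $z_{in}\in\mathbb Z_+$.

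*Feasibility.* Let $\xi_n^{l,c}$ be the final position at node $n$ of walker $c$ of level $l$, and put $S_n=\sum_{l,c}2^{-l}h(\xi_n^{l,c})$. All walkers stay in $\Omega$, so $S_n\ge0$. Each move changes this sum by $w_i$ times the change in $z_{in}$. Adding the moves along $\mathcal P(n)$ gives $W(Z_n-X'_n)=S_n-S_0$. Hence

$$W(X^H_n-X'_n)=S_n+(Ws-S_0)\ge0. \tag{8}$$

Since $X'_n\ge X_n$ and $W\ge0$, property (3) yields $Q_n(X_n^H)\le Q_n(X_n)$. Together with Lemma 1, this proves feasibility and (6).

*Sign of $\Delta$.* Let $\tilde x$ equal $x^H$ on $F$ and $x$ outside $F$. The vector $X_n^H-X'_n$ is supported on $F$, so $\tilde X_n-X_n\ge X_n^H-X'_n$. By (8) and (3), $Q_n(\tilde X_n)\le Q_n(X_n)$. Thus $v_{LP}^{MS}\le f(\tilde x)\le v^{MS}_{LP}+\Delta$.

*Expected cost.* Fix a node $n$ and a level $l$. Condition on the starting points and random choices of all levels larger than $l$. This determines when, and in which directions, level $l$ moves along $\mathcal P(n)$. The starting point and the random numbers of level $l$ are independent of this conditioning.

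Given the past, each walker's step has the law of Section 3 at that walker's position. By Lemma 2 and induction, each walker of level $l$ has density $\varphi$ before each of its moves, and each move has mean zero. Therefore $\mathbb Ez_{in}=x'_{in}$. Lemma 1 now gives (7). □

### 5.1 A bound in terms of the rank

Recall that $\alpha_1\ge\dots\ge\alpha_I$ are the sorted root prices, and put $\alpha_{I+1}=0$. For $1\le r\le I$, define

$$\Gamma_r=\min_{0\le j\le I}\big(\alpha_1+\dots+\alpha_j+9r\alpha_{j+1}\big).$$

**THEOREM 1** *Given an instance of (2) and a rational substitution matrix of rank $r\ge1$, one can compute in expected polynomial time a feasible integer plan with*

$$\mathrm{GAP}\le f(x^H)-v^{MS}_{LP}\le\Gamma_r\le\min\Big\{\sum_{i=1}^I\alpha_i,\ \ 9r\alpha_1,\ \ 10\sum_{i=1}^r\alpha_i\Big\}.$$

**PROOF.** The last inequality follows by taking $j=I$, $j=0$ and $j=r$.

Let $j$ attain $\Gamma_r$ and write $\alpha=\alpha_{j+1}$. Obtain $F$ by removing the $j$ most expensive resources and all resources of root price zero. Then $\sum_{i\notin F}a_{i1}=\alpha_1+\dots+\alpha_j$. If $F$ is empty, Lemma 1 finishes the proof. Otherwise $0<a_{i1}\le\alpha$ on $F$, and by (6) it suffices to achieve $\Delta\le9r\alpha$.

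*The buffer.* Let $V$ be the span of $\{w_i:i\in F\}$, and let $r'\le r$ be its dimension. Take $u_i=w_i$, $h(\xi)=\xi$ and $\Omega=V\cap\mathbb R_+^D$. The cone $\Omega$ contains a spanning set of $V$, so it has nonempty interior in $V$. For $\xi\in V$, define the fractional cost of covering $\xi$ at the root:

$$\gamma(\xi)=\min\Big\{\sum_{i\in F}a_{i1}s_i:\ \sum_{i\in F}s_iw_i\ge\xi,\ s\ge0\Big\}.$$

This function is finite, convex, positively homogeneous and monotone. It is positive on $\Omega\setminus\{0\}$. With $\lambda=\ln(3/2)$, we may therefore define a log-concave density on $V$ by

$$\varphi(\xi)\propto\exp\big(-\lambda\gamma(\xi)/\alpha\big)\,\mathbf 1_\Omega(\xi).$$

(If $r'=0$, this is the unit mass at $0$.) Monotonicity and subadditivity give

$$0\le\gamma(\xi+w_i)-\gamma(\xi)\le a_{i1}\le\alpha,$$

so (4) holds.

*The root purchase.* By homogeneity, the volume of $\{\xi\in\Omega:\gamma(\xi)\le t\}$ is proportional to $t^{r'}$. Under $\varphi$, the variable $\gamma(\xi)$ thus has the Gamma distribution with shape $r'$ and rate $\lambda/\alpha$. Its mean is $r'\alpha/\lambda$. By subadditivity,

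$$\mathbb E\gamma(S_0)\le3\sum_{l=1}^L2^{-l}\,\frac{r'\alpha}{\lambda}\le7.4\,r\alpha.$$

In Step 5, let $\hat s$ attain $\gamma(S_0)$. Take a basic optimal solution of

$$\min\{a_1^\top s:\ Ws=W\hat s,\ s\ge0,\ s\text{ supported on }F\}.$$

It costs at most $\gamma(S_0)$ and has at most $r$ positive entries. Rounding these up gives an integer vector $s$ with $Ws\ge S_0$ and $a_1^\top s\le\gamma(S_0)+r\alpha$.

*The gap.* Take $L=\lceil\log_2(10I)\rceil$. Then (7) gives

$$\mathbb E\Delta\le0.1\alpha+7.4r\alpha+r\alpha\le8.5\,r\alpha.$$

Since $\Delta\ge0$, Markov's inequality shows that $\Delta\le9r\alpha$ with probability at least $1/18$. We compute $\Delta$ and repeat Steps 3–5 until this event occurs.

*Running time.* Step 4 makes at most $|\mathcal T|IL$ coupled moves. Each needs a constant number of evaluations of $\gamma$ and tests of membership in $\Omega$. The normalizing constant of $\varphi$ is never needed.

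For Step 3 we sample as in Hardt and Talwar (2010). Let $U$ be uniform on $P=\{\xi\in\Omega:\gamma(\xi)\le1\}$. Let $\tau$ be an independent Gamma variable with shape $r'+1$ and rate $\lambda/\alpha$. The density of $\tau U$ at $\xi\in\Omega$ is proportional to $\int_{\gamma(\xi)}^\infty e^{-\lambda t/\alpha}dt$, so it equals $\varphi$.

The body $P$ is full-dimensional in $V$ and is the projection of a rational polytope of polynomial size. For such a body, one can draw in polynomial time a point of $P$ whose law is within total variation distance $1/(36L)$ of uniform (Kannan et al. (1997)). Using these points lowers the success probability by at most $1/36$, and the first part of Lemma 4 still applies. The expected number of trials is therefore at most $36$. □

The asymptotic optimality of the scheme is now uniform in the number of resources.

**COROLLARY 1** *If $v^{MS}\ge\epsilon T$ for some $\epsilon>0$, then the plan of Theorem 1 satisfies $\mathrm{GAP}/v^{MS}\le9r\alpha_1/(\epsilon T)$.*

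**PROOF.** Divide the bound $9r\alpha_1$ by $v^{MS}$. □

For fixed $r$, $\alpha_1$ and $\epsilon$, this ratio tends to zero even if new equipment types appear in every period. In that case the right-hand side of (1) can grow linearly in $T$.

### 5.2 Substitution matrices of high rank

Resources that differ in operating cost or flexibility can lead to matrices of rank $I$. A different buffer then applies. Below, $\mathbf 1$ is the all-ones vector, and $g$ is a vector of independent Laplace variables with density $e^{-|t|}/2$.

**THEOREM 2** *Let $W=RM$ be a substitution matrix, where every column of $M$ has $\ell_1$-norm at most $1$. Let $\omega\ge\mathbb E\|Rg\|_\infty$. Suppose that $\bar s\in\mathbb Z_+^I$ and $\beta>0$ satisfy $W\bar s\ge\mathbf 1$ and $a_1^\top\bar s\le\beta$. Given these data, one can compute in expected polynomial time a feasible integer plan with*

$$f(x^H)-v^{MS}_{LP}\le(30\omega+2)\beta.$$

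**PROOF.** Let $F$ contain all resources, and let $u_i$ be the $i$-th column of $M$. With $\lambda=\ln(3/2)$ as before, put

$$h(\xi)=R\xi+\frac{2\omega}{\lambda}\mathbf 1,\qquad\Omega=\{\xi:h(\xi)\ge0\},\qquad\varphi(\xi)\propto e^{-\lambda\|\xi\|_1}\mathbf 1_\Omega(\xi).$$

Since $Ru_i=w_i\ge0$, we have $\Omega+u_i\subseteq\Omega$. Since $\|u_i\|_1\le1$, the log-concave density $\varphi$ satisfies (4).

This density is the law of $g/\lambda$ conditioned on $\Omega$. By Markov's inequality, $\|Rg\|_\infty\le2\omega$ with probability at least $1/2$, and then $g/\lambda\in\Omega$. So $\varphi$ can be sampled by rejection, and under $\varphi$,

$$\mathbb E\|h(\xi)\|_\infty\le\frac{2\omega}\lambda+\frac{2\omega}\lambda.$$

Hence $\mathbb E\|S_0\|_\infty\le12\omega/\lambda\le29.6\,\omega$.

In Step 5 take $s=\lceil\|S_0\|_\infty\rceil\bar s$. Choose the least $L\ge1$ with $2^{-L}\sum_ia_{i1}\le\beta/2$. By (7), $\mathbb E\Delta\le(29.6\,\omega+1.5)\beta$. Since $\Delta\ge0$, each trial achieves $\Delta\le(30\omega+2)\beta$ with probability at least $1/75$. Repeat until it does, and apply (6). □

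In the two applications below we assume $\alpha_1>0$, since otherwise Lemma 1 already gives gap zero.

The first is the *merit-order model*. A unit of resource $i$ can produce up to $\mu_i>0$ units of a single product, at unit cost $b_{in}$ at node $n$. We assume $b_{1n}\le\dots\le b_{In}$ at every node. All other constraints and costs depend on production only through total output. Write $\mu^*=\max_i\mu_i$.

**COROLLARY 2** *In the merit-order model, one can achieve in expected polynomial time*

$$\mathrm{GAP}\le\big(60(\lceil\log_2I\rceil+1)^2+2\big)\,\lceil\mu^*/\mu_1\rceil\,\alpha_1.$$

**PROOF.** Put $W_{ki}=\mu_i/\mu^*$ for $i\le k$, and $W_{ki}=0$ otherwise. Suppose $WX'\ge WX$. Given a feasible allocation for $X$, let $Y_k$ be the output of its first $k$ resources. The numbers

$$Y'_k=\min\Big\{Y_I,\ \sum_{i\le k}\mu_iX'_i\Big\}\ge Y_k$$

are the partial sums of a feasible allocation for $X'$ with the same total. The production cost equals $b_{In}Y_I-\sum_{k<I}(b_{k+1,n}-b_{kn})Y_k$, so it does not increase. This proves (3).

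We factor $W$ by the dyadic construction of Dwork et al. (2010) and Chan et al. (2011). Let $\ell=\lceil\log_2I\rceil+1$ and consider the dyadic intervals $J$ of $\{1,\dots,2^{\ell-1}\}$. Each index lies in $\ell$ of them, and each prefix is a disjoint union of at most $\ell$ of them. Put $M_{Ji}=\mu_i/(\ell\mu^*)$ for $i\in J$. Put $R_{kJ}=\ell$ when $J$ is used in the decomposition of $\{1,\dots,k\}$. All other entries are zero. Then $W=RM$, and the columns of $M$ have $\ell_1$-norm at most $1$.

Each entry of $Rg/\ell$ is a sum of at most $\ell$ independent Laplace variables, and $\mathbb Ee^{g_J/2}=4/3$. Therefore

$$\mathbb E\exp\big(\|Rg\|_\infty/(2\ell)\big)\le2I(4/3)^\ell\le(8/3)^\ell\le e^\ell.$$

By Jensen's inequality we may take $\omega=2\ell^2$. Apply Theorem 2 with $\bar s$ equal to $\lceil\mu^*/\mu_1\rceil$ units of resource $1$, and $\beta=\lceil\mu^*/\mu_1\rceil\alpha_1$. □

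The second application is the *flexible-tool model*. There are $K$ operations. A tool of type $i$ may divide its time among them, and performs operation $k$ at a rate $\mu_{ik}\ge0$ that is the same at all nodes. All other constraints and costs depend on the use of tools only through the total amount of each operation performed. This includes the semiconductor model of Huang and Ahmed (2009, Section 2.1) when processing times and tool capacities are fixed and processing costs do not depend on the tool. The operations are then the product–step pairs.

**COROLLARY 3** *The flexible-tool model has a feasible integer plan with*

$$f(x^H)-v^{MS}_{LP}\le\big(120\sqrt{I\ln(K+1)}+2\big)K\alpha_1.$$

*For fixed $K$, such a plan can be computed in expected polynomial time.*

**PROOF.** Delete operations that no tool can perform, and choose units so that $\max_i\mu_{ik}=1$ for each $k$. With capacity $X$, the attainable vectors of totals form the set

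$$\sum_iX_i\operatorname{conv}\{0,\mu_{i1}e_1,\dots,\mu_{iK}e_K\}.$$

Its support function at $\pi\in\mathbb R^K$ is $\sum_iX_i\psi_i(\pi^+)$, where $\psi_i(\pi)=\max_k\mu_{ik}\pi_k$.

The hyperplanes $\mu_{ik}\pi_k=\mu_{ik'}\pi_{k'}$ cut the unit simplex into polytopes on which every $\psi_i$ is linear. Let $\Pi$ be the set of their vertices. For fixed $K$, it can be listed in polynomial time. Define $W_{\pi i}=\psi_i(\pi)$ for $\pi\in\Pi$. If $WX'\ge WX$, then the support functions are ordered on the whole simplex, and hence on $\mathbb R^K$. The attainable sets are therefore nested, which proves (3).

Let $\bar s$ contain one fastest tool for each operation, counted with multiplicity. Then $(W\bar s)_\pi\ge\sum_k\pi_k=1$ and $a_1^\top\bar s\le\beta:=K\alpha_1$. Take $R=W$ and let $M$ be the identity.

It remains to find $\omega$. A Laplace variable can be written as $g_i=\sqrt{2E_i}\,G_i$, with $E_i$ standard exponential and $G_i$ standard normal, all independent. Condition on the $E_i$ and put $\rho^2=2\sum_iE_i$. Then $Y_\pi=\sum_ig_i\psi_i(\pi)$ is a centered Gaussian process on $\Pi\cup\{0\}$. Each $\psi_i$ is $1$-Lipschitz, so

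$$\mathbb E(Y_\pi-Y_{\pi'})^2\le\rho^2\|\pi-\pi'\|_2^2.$$

The Sudakov–Fernique inequality (Vershynin (2018), Section 7.2) states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Comparing $Y_\pi$ with $\rho\,\pi^\top G'$, where $G'$ is standard normal in $\mathbb R^K$, gives

$$\mathbb E\max_{\pi\in\Pi\cup\{0\}}Y_\pi\le\rho\,\mathbb E\max\{0,G'_1,\dots,G'_K\}\le\rho\sqrt{2\ln(K+1)}.$$

The same holds for $-Y$, and $\mathbb E\rho\le\sqrt{2I}$. Thus Theorem 2 applies with $\omega=4\sqrt{I\ln(K+1)}$. □

### 5.3 Lower bounds

The next theorem shows that Theorem 1 has the right order, and that it does not follow from a better analysis of the earlier algorithm.

**THEOREM 3** *Let $0<\epsilon<1$.*

*(i) For every $1\le r\le I$ and all root prices, there is an instance with a substitution matrix of rank $r$ and $v^{MS}-v_{LP}^{MS}\ge(1-\epsilon)\sum_{i\le r}\alpha_i$.*

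*(ii) It is NP-hard to find an integer plan with $\mathrm{GAP}\le(1-\epsilon)\sum_{i=1}^Ia_{i1}$ for all instances, even with $T=2$ and one demand row per node.*

*(iii) For every $I\ge2$, there is an instance with a substitution matrix of rank $1$ and all prices at most $1$ on which the algorithm of Huang and Ahmed (2009) has $\mathrm{GAP}\ge I-1-\epsilon$.*

**PROOF.** We may assume that $\epsilon$ is rational. In all three constructions, $A_n$ is the identity and $b_n=0$.

(i) Take one node, and require $y_i\ge\epsilon$ for the $r$ most expensive resources. The corresponding $r$ rows of the identity form a substitution matrix. The relaxation buys $\epsilon$ units of each of these resources, while an integer plan must buy one unit of each.

(ii) Dinur et al. (2005) proved the following for every $k\ge3$ and $\delta>0$. Given a $k$-uniform hypergraph with total vertex weight $1$, it is NP-hard to distinguish minimum vertex cover weight at most $1/(k-1)+\delta$ from minimum weight at least $1-\delta$. Choose $k$ and $\delta$ with $1/(k-1)+2\delta<\epsilon$.

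Let the resources be the vertices, with their weights as root prices. The root has zero demand. For each of the $m$ edges $e$, create a child with probability $1/m$, all prices equal to $2m$, and demand row $\sum_{i\in e}y_i\ge1$. A feasible integer plan either buys a vertex cover at the root or pays at least $2$ for a later purchase. In the first case of the dichotomy, a plan with the stated gap costs less than $1-\delta$. In the second case, no feasible plan does.

(iii) Take one scenario with $T=I$ and demand rows $\sum_iy_i\ge t/I$ in periods $t=1,\dots,I$. Then $W=(1,\dots,1)$ satisfies (3). Put $\eta=\epsilon/I^2$. Resource $i$ costs $1$ before period $i$, and $1-i\eta$ from then on.

In period $t$, resource $t$ is the unique cheapest one, and the lowest price is positive and strictly decreasing in $t$. Hence the unique optimal LP plan buys $1/I$ units of resource $t$ in period $t$. All of this capacity is used in the last period. The algorithm of Huang and Ahmed covers the rounded-up LP usage of each resource separately. It therefore buys a unit of every resource and pays at least $I-I^2\eta=I-\epsilon$. A single unit bought at the root is feasible and costs at most $1$. □

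## 6 Value of multi-stage stochastic programming

The two-stage model adds to (2) the requirement that all nodes of a stage make the same purchase. Denote its value by $v^{TS}$ and the value of its relaxation by $v_{LP}^{TS}$. The value of multi-stage stochastic programming is $\mathrm{VMS}=v^{TS}-v^{MS}$.

Let $\{y_n\}$ be the allocations in an optimal solution of the two-stage relaxation, and put $\delta_{in}=\max\{0,[A_ny_n]_i\}$. Define

$$\delta_i^*=\max_n\delta_{in},\qquad\bar\delta_i=\sum_{n\text{ leaf}}p_n\max_{m\in\mathcal P(n)}\delta_{im},\qquad a_i^*=\max_na_{in},\qquad a_{i*}=\min_na_{in}.$$

**THEOREM 4** *If the instance has a substitution matrix of rank $r\ge1$, then*

$$\big|\mathrm{VMS}-(v^{TS}_{LP}-v^{MS}_{LP})\big|\le\Gamma_r\qquad\text{and}\qquad\mathrm{VMS}\ge\sum_{i=1}^I\big(a_{i*}\delta_i^*-a_i^*\bar\delta_i\big)-\Gamma_r.$$

**PROOF.** The two-stage model has the form (2) on a single path. Its prices and operating costs in period $t$ are the averages of $a_n$ and $Q_n$ over stage $t$. The averaged operating costs satisfy (3), which is the only property of them used to bound the gap in Theorem 1. Rationality of $W$ was needed there only for the running time. The root prices are unchanged. Hence both $v^{TS}-v_{LP}^{TS}$ and $v^{MS}-v_{LP}^{MS}$ lie in $[0,\Gamma_r]$, which proves the first claim.

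The two-stage LP solution buys at least $\delta_i^*$ units of resource $i$, at prices at least $a_{i*}$. In the multi-stage relaxation, the same allocations can be supported by buying the increments of the running maximum of $\delta_{in}$. This costs at most $a_i^*\bar\delta_i$. Thus $v^{TS}_{LP}-v^{MS}_{LP}\ge\sum_i(a_{i*}\delta_i^*-a_i^*\bar\delta_i)$, and the second claim follows from the first. □

The comparison of the two relaxations in this proof is that of Huang and Ahmed (2009, Theorems 3 and 4). The new part is that their correction term $\sum_ia_{i1}$ is replaced by $\Gamma_r$.

## 7 Summary of contributions

We have shown that the worst-case cost of integrality in multi-stage capacity planning is, up to a constant factor, the sum of the $r$ largest first-stage prices, where $r$ is the rank of a substitution matrix. A single period already forces a loss of this order. Neither a longer horizon, a larger scenario tree nor a larger catalogue of the same rank increases the order. The guarantee is never weaker than (1), and it carries over to the bounds on the value of multi-stage stochastic programming.

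The proof rests on an unbiased rounding that keeps a capacity buffer nonnegative at every node. With a different buffer, it gives a dependence of order $\log^2I$ in the merit-order model with comparable unit sizes, and of order $\sqrt I$ in the flexible-tool model with a fixed number of operations. The constants in these two results are large, and we have not shown that their growth rates are optimal. We have not tested the algorithm numerically.
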